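# Finite-size corrections to the cavity solution of resource allocation in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the optimal cost of resource allocation on an $N$-node network lies from the cavity prediction $Ne_c$ for connectivity $c\ge3$. We first take quadratic transportation costs, hard capacity constraints and independent Gaussian capacities of positive mean, and average the cost over feasible instances. On regular expanders, the correction is bounded above and below by weighted counts of loops. On random regular networks it is of order one and converges in law to a sum over independent Poisson numbers of cycles. The best connected network of maximum connectivity $c$ has total cost $Ne_c+o(1)$. For general even, convex, superlinear link costs, Lipschitz convex shortage penalties and i.i.d. capacities of finite variance, the mean correction on random regular networks lies between $0$ and $O(N^{4/5})$.

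---

The cavity method [1] describes a sparse disordered system by replacing its network with an infinite tree. Actual networks are finite and contain loops. The size of the resulting error determines how well the theory describes a given system. Its sign determines whether a designer can do better than the tree.

Wong and Saad [2,3] applied the method to resource allocation with continuous currents and found close agreement with simulations. They also observed that, when resources are scarce, the saturated nodes percolate and the cavity recursion slows down. For related allocation problems, local weak convergence establishes the cavity value up to an error $o(N)$ [4,5]. For disordered Ising models, a nonrigorous calculation predicts a correction of order one, given by a sum over loops [6]. On the design side, a single long cycle is optimal among bipartite flexibility networks of connectivity two [7], and the optimality of random regular designs for small target losses is studied in [8].

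In this paper we determine the correction, including its term of order one, for the model of [2] throughout its satisfiable phase (Theorem 2). This also gives the optimal cost over all connected networks of bounded connectivity, with a vanishing error in the *total* cost. The proof rests on a loop expansion whose terms are all positive. For general convex costs with a Lipschitz shortage penalty, we prove a power-law error bound without assuming any decay of correlations (Theorem 3). We first formulate the general problem and fix the sign of the correction.

We consider a network $G$ with $N$ nodes and connectivity matrix $\mathcal A$. The current from $j$ to $i$ is $y_{ij}=-y_{ji}$, and the resource at node $i$ is $r_i=\lambda_i+\sum_j\mathcal A_{ij}y_{ij}$. The capacities $\lambda_i$ are i.i.d. with finite variance. The optimal cost is

$$E=\min_y\Big[\sum_{(ij)}\phi(y_{ij})+\sum_i\psi(r_i)\Big].\tag{1}$$

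Both $\phi$ and $\psi$ are convex and lower semicontinuous, with values in $[0,\infty]$. The link cost $\phi$ is even and superlinear, with $\phi(0)=0$; a finite bandwidth is allowed. The shortage penalty $\psi$ is nonincreasing and vanishes for $r\ge0$. Throughout, $c\ge3$ and $cN$ is even. The positive constants $K,\kappa$ do not depend on $N$ and may change from line to line.

Let $\Phi(x)=\sup_y[xy-\phi(y)]$ and $V(u)=\sup_r[-ur-\psi(r)]$. Since $\Phi$ is finite, Fenchel duality [9] gives $E=\sup_{u\ge0}D(u;\lambda)$, where

$$D(u;\lambda)=-\sum_i[\lambda_iu_i+V(u_i)]-\sum_{(ij)}\Phi(u_i-u_j).\tag{2}$$

The potentials $u_i$ are minus the chemical potentials of [2]. If $\phi$ is strictly convex, then $\Phi$ is continuously differentiable and the optimality conditions are

$$y_{ij}=\Phi'(u_i-u_j),\qquad -r_i\in\partial V(u_i).\tag{3}$$

Writing $\vee,\wedge$ for componentwise maximum and minimum, one checks term by term that

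$$D(u;\lambda)+D(u';\lambda')\le D(u\vee u';\lambda\wedge\lambda')+D(u\wedge u';\lambda\vee\lambda').\tag{4}$$

Hence $E$ is supermodular in $\lambda$, and a unique maximizer is nonincreasing in $\lambda$ [10].

On the infinite $c$-regular tree, a *local rule* sets each $u_i$ equal to the same bounded nonnegative function of the capacities in a fixed-radius ball around $i$. The function must be invariant under the symmetries of the ball. For neighbors $0$ and $1$, define

$$e_c=\sup_{\text{local rules}}\Big\langle-\lambda_0u_0-V(u_0)-\frac c2\Phi(u_0-u_1)\Big\rangle.\tag{5}$$

To identify $e_c$, let $u^\Lambda$ be the least maximizer of $D$ among potentials vanishing outside a finite set $\Lambda$. This is the optimum when outside nodes supply current for free. It is therefore the solution computed by the zero-temperature cavity recursion of [2], started from vanishing vertex free energies. If $\Lambda\subset\Lambda'$, Eq. (4) shows that $u^\Lambda\wedge u^{\Lambda'}$ is also a maximizer for $\Lambda$. Thus $u^\Lambda\le u^{\Lambda'}$ on any network, as for the divisible sandpile [11].

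**Lemma.** *Suppose that either (i) $\psi$ is Lipschitz and $\phi$ is strictly convex, or (ii) $\phi=y^2/2$, $V=mu^2/2$ for $u\ge0$ with $m\ge0$, and $\sup_\Lambda\langle(u_0^\Lambda)^2\rangle<\infty$. Then the cavity solutions converge, and their limit satisfies*

$$e_c=\Big\langle\psi(r_0)+\frac c2\phi(y_{01})\Big\rangle.$$

*If $\psi$ is Lipschitz, or in case (ii) with $m>0$, then $\limsup\langle E\rangle/N\le e_c$ along $c$-regular networks having on average $o(N)$ cycles of each fixed length.*

For $m>0$ the moment condition is automatic, because $u^\Lambda\le\sum_{t\ge0}(c+m)^{-t-1}\mathcal A^t|\lambda|$.

*Proof.* The increasing limit $u$ is bounded in case (i) and square integrable in case (ii), and it satisfies Eq. (3). For any local rule $v$,

$$\psi(r_0)\ge-v_0r_0-V(v_0),\qquad \phi(y_{01})\ge(v_0-v_1)y_{01}-\Phi(v_0-v_1).$$

By symmetry, $\langle v_0\sum_jy_{0j}\rangle=\frac c2\langle(v_0-v_1)y_{01}\rangle$. The value of $v$ in Eq. (5) is therefore at most the cavity cost, and equality holds when $v$ is replaced by $u$.

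Take $v_i=u_i^{\Lambda}\wedge t$, with $\Lambda$ the ball of radius $t$ around $i$. These rules increase to $u$, and their values converge by monotone and dominated convergence. This proves the formula.

In case (i), and in case (ii) with $m>0$, the cost of the bounded currents $\Phi'(v_i-v_j)$ also converges to $e_c$. On a finite network, use these currents on links with a tree neighborhood and zero current elsewhere. The exceptional nodes cost $o(N)$. Finally, for Lipschitz $\psi$ and general $\phi$, add $\epsilon y^2/2$ to $\phi$. As $\epsilon\to0$, the conjugates converge uniformly on the bounded range of the potentials. ∎

The sign of the correction follows by combining graph covers, used for partition functions in [12,13], with the rearrangement argument of Lorentz [14]. A $k$-fold cover $H$ replaces each node of $G$ by a *fiber* of $k$ nodes, and each link by a perfect matching between fibers. Every finite multigraph has covers of arbitrarily large girth, since free groups are residually finite.

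**Theorem 1.** *Every network of maximum connectivity $c$ satisfies $\langle E\rangle\ge Ne_c$. Multiple links and self-links are allowed.*

*Proof.* Fix a local rule of radius $t$ with values in $[0,M]$, and restrict Eq. (2) to $u\le M$. The restricted cost is finite, supermodular and at most $E$. Take a $k$-fold cover $H$ of girth greater than $2t+2$.

If all nodes in each fiber share one capacity, the cost on $H$ is exactly $k$ times that on $G$. Indeed, potentials can be lifted, and averaging them over fibers does not decrease $D$.

Now give the nodes independent capacities, one at a time. Let $f(a,b)$ be the cost when the selected node has capacity $a$ and the nodes still sharing its fiber's capacity have value $b$. Supermodularity gives $f(a,a)+f(b,b)\ge f(a,b)+f(b,a)$, so no step increases the mean cost.

Finally, attach trees with auxiliary independent capacities to the nodes of $H$ with fewer than $c$ neighbors. The local rule then supplies trial potentials on $H$. Since $\Phi\ge0$, their mean dual value is at least $kN$ times the value of the rule in Eq. (5). ∎

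We now focus on the prototype of [2]. Here $\phi=y^2/2$, the constraints $r_i\ge0$ are hard, and the capacities are Gaussian with variance $1$ and mean $\bar\lambda>0$. A connected network is feasible exactly when $\sum_i\lambda_i\ge0$. Its finite-size correction is

$$X(G)=\Big\langle E\,\Big|\,\sum_i\lambda_i\ge0\Big\rangle-Ne_c .$$

A *loop* will mean a closed walk, with a marked start and direction, that cannot be reduced to a point by erasing backtracking steps. Let $W_\ell$ count the loops of length $\ell$, and put

$$\Delta_G(z)=\sum_\ell W_\ell\,z^{-\ell-1},\qquad z>c.$$

For regular $G$, this is $\mathrm{tr}(z-\mathcal A)^{-1}$ minus $N$ times the diagonal resolvent of the tree. We say that $G$ has gap $\gamma$ if its second largest eigenvalue is at most $c-\gamma$.

**Theorem 2.** *For this model and every $\bar\lambda>0$, $e_c$ is finite and equals the cavity cost. Moreover:*

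*(a) With $p=P(\lambda<0)$, every connected $c$-regular network satisfies*

$$X(G)\ge\tfrac12\Delta_G(c/p)-K/N .$$

*For each $\gamma\in(0,1]$ there are $K$ and $z_0>c$ such that every $c$-regular network with gap $\gamma$ satisfies*

$$X(G)\le K\Delta_G(z_0)+K/N .$$

*(b) For uniformly random $c$-regular networks, $X(G)$ converges in distribution to*

$$\sum_{\ell\ge3}\delta_\ell Z_\ell .$$

*The $Z_\ell$ are independent Poisson variables of mean $(c-1)^\ell/2\ell$. The constants $\delta_\ell>0$ are given by Eq. (14), and the sum has finite mean.*

*(c) The minimum of $X(G)$ over connected $N$-node networks of maximum connectivity $c$ tends to zero.*

We use three standard inequalities [15]. A function $f$ of independent unit Gaussians satisfies $\mathrm{Var}f\le\langle|\nabla f|^2\rangle$. If it is $L$-Lipschitz, then $\langle e^{f-\langle f\rangle}\rangle\le e^{L^2/2}$. Increasing functions of independent variables are positively correlated (Harris).

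We also use the following facts about random regular networks [16,17]. Such a network is a random pairing of $cN$ half-links conditioned to be simple, an event whose probability is bounded below. Its numbers of cycles of fixed lengths converge jointly to the $Z_\ell$. With probability tending to one, no connected subgraph of a given bounded size has two cycles, and the second eigenvalue is at most $2\sqrt{c-1}+o(1)$.

*Proof. Step 1: the loop expansion.* Soften the constraints by taking $V=mu^2/2$, with $m=N^{-2}$. Write $E_m$ and $e_c(m)$ for the resulting costs, and set $z=c+m$. On a $c$-regular network, Eq. (3) becomes

$$u=\max[0,(\mathcal Au-\lambda)/z].\tag{6}$$

The saturated set $S=\{i:u_i>0\}$ contains every node of negative capacity and shrinks as $\lambda$ increases. Let $\mathcal A_S$ be the restriction of $\mathcal A$ to $S$, and let $R_S=(z-\mathcal A_S)^{-1}$, extended by zero. Then $u=-R_S\lambda$ is continuous and piecewise linear, and $\nabla E_m=-u$. The Hessian of $E_m$ is thus $R_S$ almost everywhere. Its entry $R_S(x,x')$ is the sum of $z^{-|w|-1}$ over walks $w$ from $x$ to $x'$ inside $S$.

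On a $k$-fold cover $H$, give a node $x$ in the fiber of $i$ the capacity

$$\lambda_x=\bar\lambda+\sqrt s\,\xi_i+\sqrt{1-s}\,\eta_x,\tag{7}$$

where all $\xi_i,\eta_x$ are independent standard Gaussians. Integration by parts gives

$$\frac d{ds}\langle f\rangle_s=\frac12\sum_{x\ne x'\text{ in one fiber}}\langle\partial_x\partial_{x'}f\rangle_s .\tag{8}$$

Take $f=E_m(H)/k$. At $s=1$ its mean is $\langle E_m(G)\rangle$. At $s=0$ its mean tends to $Ne_c(m)$ as the girth of $H$ grows, by the Lemma and Theorem 1.

A walk joining distinct nodes of a fiber projects to a loop of $G$. Conversely, all $k$ lifts of a loop shorter than the girth join distinct nodes. Longer walks are negligible in the limit, because $z>c$. Hence

$$\langle E_m(G)\rangle-Ne_c(m)=\lim_{\mathrm{girth}(H)\to\infty}\frac12\sum_{\text{loops }w}z^{-|w|-1}p_H(w),\tag{9}$$

where $p_H(w)$ is the probability that a lift $\tilde w$ lies in $S$, averaged over lifts and over $s\in[0,1]$. Harris' inequality gives $p_H(w)\ge p^{|w|+1}$. So Eq. (9) is at least $\frac12\Delta_G(z/p)\ge\frac12\Delta_G(c/p)-KmN$.

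*Step 2: the potentials are bounded.* Let $G$ have gap $\gamma$. If a vector $f$ vanishes on $\delta N$ nodes, its projection on the constants has squared norm at most $(1-\delta)|f|^2$. Therefore

$$f\cdot(c-\mathcal A)f\ge\gamma\delta|f|^2 .\tag{10}$$

Let $\Omega$ be the convex set on which $\sum_i\lambda_i\ge N\bar\lambda/2$ and $|\lambda|^2\le2N\langle\lambda_0^2\rangle$. Its complement has probability at most $Ke^{-\kappa N}$.

We have $r_i=-mu_i\le0$ on $S$ and $r_i\le\lambda_i$ off $S$. Summing gives $\sum_i\lambda_i\le|S^c|^{1/2}|\lambda|$, so $|S^c|\ge\kappa N$ on $\Omega$. By Eq. (10), $\|R_S\|\le K$ on $\Omega$, whatever the value of $m>0$. Off $\Omega$ we still have $\|R_S\|\le1/m=N^2$. The variance inequality then gives $\mathrm{Var}\,u_i\le K$ for every $i$.

At a node $i$ maximizing $\langle u_i\rangle$, the mean inflow is nonnegative. Thus

$$\bar\lambda\le\langle r_i\rangle\le\langle\lambda_i\mathbf 1\{u_i=0\}\rangle,$$

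which implies $P(u_i=0)\ge\kappa$. Since $\mathrm{Var}\,u_i\ge\langle u_i\rangle^2P(u_i=0)$, we obtain $\langle u_j^2\rangle\le K$ for *every* node $j$.

For a set $U$ of $n$ nodes, put $h_U=\sum_{i\in U}(\mathcal Au)_i$. It has mean at most $Kn$ and is $K\sqrt n$-Lipschitz on $\Omega$. Extend its restriction to $\Omega$ to the whole space with the same Lipschitz constant, and apply the exponential moment inequality. Both $h_U$ and the extension are bounded by a power of $N$ times $1+|\lambda|$, so they differ by $Ke^{-\kappa N}$ in mean. Using $(x+1)_+\le e^x$, we get, for all $a\ge1$,

$$\langle(h_U-an+1)_+\rangle\le e^{(K-a)n}+Ke^{-\kappa N}.\tag{11}$$

*Step 3: long walks leave the saturated set.* On $H$, the derivative $\partial u_x/\partial\lambda_{x'}=-R_S(x,x')$ is nondecreasing in all capacities. Each $u_x$ is therefore decreasing and supermodular. Any increasing convex function of a sum of potentials is then supermodular too. By Eq. (8), applied after mollification, its mean is largest at $s=1$, where the potentials are those of $G$. Consequently $\langle u_x^2\rangle_s\le K$ for every $s$, and Eq. (11) holds on $H$ whenever the nodes of $U$ lie in distinct fibers.

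Let $w$ be any walk in $G$, visiting $\nu=\nu(w)$ distinct nodes. Choose $\nu$ nodes of a lift $\tilde w$ in distinct fibers; their capacities are independent. Put $\beta=P(\lambda\ge a)$ and $n=\lceil\beta\nu/2\rceil$. Except with probability $e^{-\beta\nu/8}$, some set $U$ of $n$ chosen nodes has all capacities at least $a$. If also $U\subset S$, Eq. (6) forces $h_U\ge an$.

The first of these events is increasing and the second is decreasing. Harris' inequality, Eq. (11) and the bound $\binom\nu n\beta^n\le(2e)^n$ give

$$P_s(\tilde w\subset S)\le e^{-\beta\nu/8}+(2e)^n\big[e^{(K-a)n}+Ke^{-\kappa N}\big].$$

Fix $a$ large, so that $\beta$ is small. Since $\nu\le N$, we conclude, uniformly in $H$ and $s$, that

$$P_s(\tilde w\subset S)\le Ke^{-\kappa\nu(w)}.\tag{12}$$

*Step 4: summing the loops.* Loops with $\nu>N/2$ contribute at most $Ke^{-\kappa N/2}N/m$ to Eq. (9). For the others, we show that there are $\tau>1$ and $z_0>c$ with

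$$\sum_{w:\,\nu(w)\le N/2}e^{-\kappa\nu(w)}(\tau/c)^{|w|}\le K\Delta_G(z_0).\tag{13}$$

Choose $\alpha>0$ with $(1-\gamma/4c)^{1/\alpha}\le(4c)^{-3}$. Then choose $\tau>1$ with $\tau e^{-\kappa\alpha}<1$ and $\tau(1-\gamma/2c)\le1-\gamma/4c$. Loops with $\nu>\alpha|w|$ contribute at most $\sum_\ell W_\ell(\tau e^{-\kappa\alpha}/c)^\ell$.

Group the remaining loops by their node set $U$, of size $\nu$. By Eq. (10), at most $\nu(c-\gamma/2)^\ell$ closed walks of length $\ell$ stay in $U$. Summing over $\ell\ge\nu/\alpha$ shows that $U$ contributes at most $K(2c)^{-3\nu}$. The set $U$ is connected and contains a cycle. Going around that cycle and then around a spanning tree gives a loop of length at most $3\nu$ with node set $U$. All these sets together therefore contribute at most $K\sum_\ell W_\ell(2c)^{-\ell}$.

This proves Eq. (13). Thus Eq. (9) is at most $K\Delta_G(z_0)+K/N$, and loops longer than $L$ contribute at most $K\tau^{-L}\Delta_G(z_0)+K/N$.

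*Step 5: restoring the constraints.* Apply Step 2 to large networks with a fixed gap that contain large tree neighborhoods. Since $u^\Lambda\le u$ and $m\to0$, the moment condition of the Lemma holds at $m=0$. So $e_c$ is finite and equals the cavity cost. The rules constructed in the Lemma also give $0\le e_c-e_c(m)\le Km$.

On any connected network, $E\ge E_m$ and $E_m\le|\lambda|^2/2m$, and infeasibility is exponentially unlikely. Hence

$$X(G)\ge\langle E_m\rangle-Ne_c(m)-K/N.$$

On a network with gap $\gamma$, Step 2 gives $|u|^2\le KN$ on $\Omega$ for every positive softening parameter. It follows that $E-E_m\le KmN$ on $\Omega$. On the rest of the feasible set, equalizing all resources costs at most $|\lambda|^2/2\gamma$. So the reverse inequality holds as well, with error $K/N$. This proves (a) and, with Theorem 1, the lower bound in (c).

*Step 6: random networks.* Reveal the random pairing along a walk, as in [18]. There are $Nc^\ell$ walks of length $\ell$. Each encounters a cycle with probability at most $2\ell^2/N$. The mean of $W_\ell$ is therefore at most $K\ell^2c^\ell$, and $\Delta_G(z_0)$ has bounded mean. By Step 4, it remains to find the limiting contribution of loops of bounded length.

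Let $G_\ell$ be the infinite connected $c$-regular graph with exactly one cycle, of length $\ell$. With probability tending to one, every fixed-radius neighborhood of a short loop agrees with one in some $G_\ell$.

Let $u^{(t)}$ be the $t$th iterate of Eq. (6), starting from zero. Induction gives $0\le u-u^{(t)}\le(\mathcal A_S/z)^tu$. By Step 3 and the Cauchy–Schwarz inequality, $\langle u_x-u_x^{(t)}\rangle_s$ is at most $K$ times the mean of $e^{-\kappa\nu/2}$ over a $t$-step random walk on $G$. This tends to zero as $N\to\infty$ and then $t\to\infty$, because a random walk on $G_\ell$ has unbounded range.

On the covering tree of $G_\ell$, use the capacities (7) and set $m=0$. The iterates increase to a limit $u^\infty$, which is finite by the moment bound of Step 3. Put $S^\infty=\{u^\infty>0\}$. The preceding estimate shows that the potentials near a lifted loop converge in law to $u^\infty$.

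For $s<1$, the quantity $(\mathcal Au^\infty-\lambda)_x$ is strictly decreasing in $\eta_x$, so it is almost surely nonzero. The saturation probabilities therefore converge too. Define

$$\delta_\ell=\frac12\sum_{\text{loops }w\text{ of }G_\ell}c^{-|w|-1}\int_0^1P_s(\tilde w\subset S^\infty)\,ds .\tag{14}$$

Every term is positive by the bound in Step 1. The Poisson limit of the cycle counts and the tail bound of Step 4 prove (b), and Fatou's lemma gives the finite mean.

Finally, the event $Z_3=\dots=Z_L=0$ has positive probability. It is independent of the rest of the series, whose mean tends to zero as $L\to\infty$. The limit law thus gives positive mass to $[0,\epsilon)$ for every $\epsilon>0$. This proves the upper bound in (c). ∎

For other costs the response to a change of capacity is no longer a simple random walk, and Step 4 has no direct counterpart. Instead we interpolate between two networks of size $N$ and one of size $2N$. The usual interpolation method [19,20] needs a remainder of definite sign. We make the remainder small by attaching random probes to a few nodes, in the spirit of the small perturbations used in [21].

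**Theorem 3.** *In the general model (1), suppose that $\psi$ is $M$-Lipschitz, and let $Y$ be the right derivative of $\Phi$ at $M$. Averaged over the capacities and over uniformly random $c$-regular networks,*

$$Ne_c\le\langle E\rangle\le Ne_c+KN^{4/5},$$

*where $K$ depends only on $c$, $M$ and $Y$.*

*Proof.* Let $\bar E_N$ be the mean cost in the pairing model. It suffices to prove

$$|\bar E_{2N}-2\bar E_N|\le KN^{4/5}.\tag{15}$$

Indeed, $\bar E_N/N\to e_c$ by the Lemma and Theorem 1, so summing over the sizes $2^jN$ gives the result for pairings. Conditioning on simplicity costs a constant factor, because the correction is nonnegative on every multigraph.

Add $\epsilon y^2/2$ to $\phi$ and $\epsilon u^2/2$ to $V$, and let $\epsilon\to0$ at the end. We may then assume that Eq. (3) holds and that the maximizer is unique. Potentials lie in $[0,M]$ and currents in $[-Y,Y]$.

*Step 1: probes.* Put $L=Y+M$. A probe on an unpaired half-link $a$ adds $-\theta_au_a-u_a^2/2$ to $D$, where $u_a$ is the potential of its node. The biases $\theta_a$ are independent and uniform on $[-L,L]$. The probe injects the current $\theta_a+u_a$.

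If two systems differ only through injected currents $h_i$ and $h_i'$, their probes satisfy the contraction estimate (compare [22])

$$\sum_a|u_a-u_a'|\le\sum_i|h_i-h_i'|.\tag{16}$$

To see this, note that $r_i\le r_i'$ on the set $\{u_i>u_i'\}$, by Eq. (3). Sum over that set. Internal currents cancel, and the current entering through each boundary link is at least its primed value. Treating $\{u_i<u_i'\}$ in the same way gives Eq. (16).

Altered links and probes act as bounded injections. A change of capacity is handled by deleting its node and treating its links as injections. Any of these local changes therefore alters the other probe potentials by $O(1)$ in total.

*Step 2: interpolation.* Take two sides of $N$ nodes, and an even $n$ of order $N^{4/5}$. Choose uniformly $n$ probes on each side, an even number $j$ of links between the sides, and a pairing of the other half-links within sides. Call the mean cost $F(j)$.

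Replacing a pair of probes by a link changes the cost by $O(1)$. Hence $F(0)=2\bar E_N+O(n)$, and $\bar E_{2N}$ is an average of the $F(j)$ up to $O(n)$.

To compare $F(j)$ with $F(j+2)$, start with $j$ cross links and $n+2$ probes per side. Pick distinct random probes $a,b$ on side 1 and $a',b'$ on side 2. Replacing them by the links $(ab),(a'b')$ gives $F(j)$. Replacing them by $(aa'),(bb')$ gives $F(j+2)$.

For each probe, let $U_a(s)$ be its potential when it alone is replaced by a fixed injection $s$. On $Q=[-L,L]\times[0,M]$, put

$$\chi_a(\theta,t)=\mathbf 1\{U_a(\theta+t)>t\}.$$

This function is nonincreasing in both arguments. It equals one exactly when $u_a>t$ at bias $\theta_a=\theta$.

*Step 3: the four probes nearly decouple.* Move the biases of the other three chosen probes from $-L$ to $L$, one at a time. Let $\omega_a$ be the area of the region of $Q$ in which $\chi_a$ changes.

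Since $\partial E/\partial\theta_a=-u_a$, the area due to probe $b$ is a mixed second difference of $E$ in $(\theta_a,\theta_b)$. It therefore equals

$$\int_{-L}^L\big[u_b|_{\theta_a=-L}-u_b|_{\theta_a=L}\big]\,d\theta_b .$$

Average over the $n+1$ choices of $b$ and over their uniform biases. Equation (16) bounds the result by $4L^2/n$. The same applies to $a'$ and $b'$, so $\langle\omega_a\rangle\le K/n$.

Biases $-L$ and $L$ inject at most $-Y$ and at least $Y$, respectively. Thus any injections in $[-Y,Y]$ at the other three probes give a response curve between the two extreme ones. Integrating one injection at a time, the cost with all four probes replaced by injections $s_d\in[-Y,Y]$ is

$$C_0-\sum_{d\in\{a,b,a',b'\}}\int_0^{s_d}U_d(s)\,ds+O\Big(\sum_d\omega_d\Big),$$

where $C_0$ is the cost at zero injections.

A link $(ab)$ imposes $s_a=-s_b=y$ at cost $\phi(y)$. Minimizing over $y$ gives the contribution $-J_{ab}-J_{ba}$, where

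$$J_{ab}=\int_0^Y[U_a(y)-U_b(-y)-\phi'(y)]_+\,dy=\iint\chi_a(y-t,t)\,[1-\chi_b(-y-t',t')]\,dt\,dy .$$

Here $t'=t-\phi'(y)$, and the last integral is over $0<y<Y$ and $\phi'(y)<t<M$. We set $\phi'=\infty$ beyond the bandwidth. Both argument maps are injective and preserve area.

The terms linear in a single $\chi$ cancel between the two pairings. What remains is a symmetric bilinear form of norm at most $2$ on $L^2(Q)$. Let $\bar\chi_1,\bar\chi_2$ be the averages of $\chi_a$ over the two sides. Averaging over the chosen probes gives

$$|F(j)-F(j+2)|\le2\big\langle\|\bar\chi_1-\bar\chi_2\|_2^2\big\rangle+K/n .\tag{17}$$

*Step 4: the two sides look alike.* Fix a measurable $\sigma:Q\to[-1,1]$, and put $H_a=\int_0^{u_a}\sigma(\theta_a,t)\,dt$. Its average $\bar H_a$ over $\theta_a$ alone equals $\int_Q\sigma\chi_a/2L$.

The ensemble is generated by the capacities, the biases, and two uniform permutations assigning half-links to a fixed pattern of links and probes. By Step 1, resampling one variable or making one transposition changes the sum of $H_a$ over a side by $O(1)$. The exposure martingale therefore bounds the variance of this sum by $KN$. The two sides have equal means.

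Next let $T_a=H_a-\bar H_a$, and let $T_a^{(b)}$ be its value with $\theta_b$ resampled. Since $T_b$ has mean zero over $\theta_b$, we have $\langle T_aT_b\rangle=\langle(T_a-T_a^{(b)})T_b\rangle$ for $a\ne b$. Equation (16) and Jensen's inequality give $\sum_{a\ne b}\langle|T_a-T_a^{(b)}|\rangle\le4L$. Hence $\langle(\sum_aT_a)^2\rangle\le Kn$. Combining the two estimates,

$$\Big\langle\Big(\int_Q\sigma\,(\bar\chi_1-\bar\chi_2)\Big)^2\Big\rangle\le KN/n^2 .\tag{18}$$

Divide $Q$ into $q\times q$ equal cells. The oscillations of a monotone function telescope along the diagonals of this grid. Replacing $\bar\chi_1$ and $\bar\chi_2$ by their cell averages thus causes a squared error $O(1/q)$. Apply Eq. (18) with independent random signs $\sigma$ on the cells. This bounds the mean squared norm of the cell-averaged difference by $Kq^2N/n^2$.

With $q$ of order $N^{1/5}$, Eq. (17) is at most $KN^{-1/5}$. Summing over $O(N)$ values of $j$ and adding the endpoint errors $O(n)$ proves Eq. (15). ∎

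We do not know the best exponent in Theorem 3, but it is at least $1/2$. Take $\lambda_i=\pm1$ with equal probabilities, $\psi(r)=\max(-r,0)$, and free transport up to a large fixed bandwidth. Every network has $E\ge\max(-\sum_i\lambda_i,0)$. Equality holds on expanders, by the max-flow min-cut theorem. So $e_c=0$, while the mean cost is at least of order $\sqrt N$.

In summary, the cavity cost is a lower bound on the mean cost of every network of maximum connectivity $c$. For the quadratic model with hard constraints and Gaussian capacities, each cycle of a random regular network carries a positive price. These prices are summable at every positive mean capacity, whether or not the saturated nodes percolate. A random network therefore misses the optimum by a total amount of order one, and suitably chosen networks miss it by a vanishing amount. For general convex costs with a Lipschitz shortage penalty, the error per node is $O(N^{-1/5})$.

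Our results concern zero temperature and a bound on the maximum connectivity. Fixing only the mean connectivity is a different problem, since irregular designs can then beat regular ones even for linear resistor networks [23]. It remains open to extend the loop expansion to positive temperature, and to decide whether the exponent $4/5$ can be lowered to $1/2$.

---

[1] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[2] K. Y. M. Wong and D. Saad, Phys. Rev. E **74**, 010104(R) (2006), cond-mat/0509794.

[3] K. Y. M. Wong and D. Saad, Phys. Rev. E **76**, 011115 (2007), cond-mat/0609367.

[4] M. Leconte, M. Lelarge, and L. Massoulié, arXiv:1207.1659.

[5] V. Anantharam and J. Salez, Ann. Appl. Probab. **26**, 305 (2016).

[6] C. Lucibello, F. Morone, G. Parisi, F. Ricci-Tersenghi, and T. Rizzo, Phys. Rev. E **90**, 012146 (2014).

[7] D. Simchi-Levi and Y. Wei, Oper. Res. **60**, 1125 (2012).

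[8] W. Li, X. Niu, Y. Wei, and J. Xu, arXiv:2606.14995.

[9] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[10] D. M. Topkis, Oper. Res. **26**, 305 (1978).

[11] L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, Ann. Henri Poincaré **17**, 1677 (2016).

[12] N. Ruozzi, arXiv:1202.6035.

[13] P. Csikvári, J. Eur. Math. Soc. **19**, 1811 (2017).

[14] G. G. Lorentz, Amer. Math. Monthly **60**, 176 (1953).

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, Oxford, 2013).

[16] N. C. Wormald, in *Surveys in Combinatorics, 1999* (Cambridge University Press, Cambridge, 1999), p. 239.

[17] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[18] A. Broder and E. Shamir, in *Proc. 28th IEEE Symposium on Foundations of Computer Science* (1987), p. 286.

[19] F. Guerra and F. L. Toninelli, Commun. Math. Phys. **230**, 71 (2002).

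[20] M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[21] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[22] M. G. Crandall and L. Tartar, Proc. Amer. Math. Soc. **78**, 385 (1980).

[23] J. R. Johnson and M. Walters, arXiv:2206.08095.
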